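# How Low Can the Risk Go at a Given Batch Size? An Exact Answer for the Noisy Quadratic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy quadratic model (NQM) is a standard tool for predicting how optimizers respond to the batch size. Zhang et al. (2019) bounded the risk of momentum SGD on this model by a decaying term plus a steady state risk, and later work improved the rates using schedules and averaging. We determine the best possible risk exactly, for every number of steps $T$, batch size $B$ and spectrum, without assuming that the Hessian and the noise covariance commute. Heavy-ball momentum with implicit gradient transport reaches this risk under an explicit schedule. We prove that in high dimensions no algorithm based on stochastic gradients does better, even if it is nonlinear or randomized, or spreads each batch over several points. The same method is therefore exactly minimax. As applications, we obtain the optimal curve of steps against batch size in closed form for a power-law spectrum. On the $d$-dimensional benchmark of Zhang et al., we show that the optimal schedule has a critical batch size of order $d^{2/3}$, whereas stable momentum SGD cannot be sample efficient beyond order $d^{1/2}$.

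## 1 Introduction

A training run spends two resources, sequential steps and examples, and the batch size sets their ratio. Zhang et al. (2019) showed that a quadratic loss with additive gradient noise predicts much of how real optimizers trade one for the other. Their main theorem concerns momentum SGD with learning rate $\alpha$ and momentum $\beta$. In a stable direction with curvature $h_i$ and noise variance $c_i$, the risk after $t$ steps satisfies

$$
\mathbb E\,\ell_i(t)\le p_t(h_i)^2\,\mathbb E\,\ell_i(0)+\frac{(1+\beta)\alpha c_i}{2B(2\beta+2-\alpha h_i)(1-\beta)}. \tag{1}
$$

Here $p_{-1}=p_0=1$ and $p_t=(1+\beta-\alpha h)p_{t-1}-\beta p_{t-2}$.

The second term is the true limiting risk of that method, so removing it requires changing the method. Learning rate decay and averaging both help. This leaves open how far the right side of (1), summed over directions, can be lowered at a given $T$ and $B$. We answer this question with an equality. Our contributions are as follows.

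1. We give a formula $R^\star(T,B)$ for the least risk of any method that combines gradients linearly, and a momentum method with three stored vectors that reaches it (Theorem 1).
2. We show that $R^\star(T,B)$ is also the optimal risk of arbitrary gradient algorithms in high dimensions (Theorem 2). This identifies the exact minimax risk of stochastic quadratic optimization (Corollary 1).
3. We derive the optimal relationship between batch size and steps to target, including a closed-form curve for a power-law spectrum (Theorem 3).
4. We prove a polynomial separation from stable momentum SGD on the spectrum $h_i=1/i$ used by Zhang et al. (Theorem 4).

## 2 Related Work

Several papers improve on (1) at the level of rates. Dieuleveut et al. (2017) had already combined acceleration and averaging to obtain the optimal orders for both bias and variance. Pan et al. (2024) proved that heavy ball with step decay has an accelerated bias term and a variance within logarithmic factors of optimal. Suvorikova et al. (2026) computed the finite-time bias and variance of averaged momentum methods with constant parameters. Morwani et al. (2026) and Wang et al. (2026) studied critical batch sizes of momentum in regression models with multiplicative noise, which we do not treat.

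Other work optimizes within a family of methods. Wu et al. (2018) derived greedy schedules for the NQM, and Bordelon and Mori (2026) studied schedules through optimal control. Van Scoy and Lessard (2021) studied the tradeoff between asymptotic rate and steady state error. Exact worst-case results are known for SGD step sizes (Grimmer and Shen, 2026) and for averaging and batching of SGD (arXiv:2612.34814). To our knowledge, the exact optimum over all gradient methods on a noisy quadratic was not known.

Without noise, that optimum is described by orthogonal polynomials, in the worst case by Nemirovsky (1992) and in the average case by Pedregosa and Scieur (2020). The latter is the closest precedent for Theorem 1 and corresponds to $B=\infty$. Celentano et al. (2020) found the exact optimum over first-order methods in a different setting, estimation from a fixed random data set.

We borrow three tools. Implicit gradient transport and its combination with heavy ball are due to Arnold et al. (2019), who showed that some constant parameters give variance $\tilde O(1/t)$. Our schedule comes from the summation algorithm of Clenshaw (1955). The reduction from adaptive algorithms to block Krylov spaces follows an idea of Chewi et al. (2024), also used by Dereziński et al. (2026); see Novoselov et al. (2026) for a related argument with batched queries. We prove the noisy version that we need.

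## 3 Analysis of the Noisy Quadratic Model

### 3.1 Problem Setup

We place the initial point at the origin and write

$$
\mathcal L(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H\succ0,\qquad \Sigma=\mathbb E\,\theta^*\theta^{*\top}.
$$

At step $t=1,\dots,T$, a query at $x_t$ returns $g_t=H(x_t-\theta^*)+\xi_t$. The vectors $\xi_t$ are i.i.d., independent of $\theta^*$, and centered with covariance $C/B$. The *risk* of an output $\hat\theta$ is $\mathbb E\,\mathcal L(\hat\theta)$. The choice $C=H$, $\Sigma=I$ made by Zhang et al. will be called the *standard NQM*.

Let $(h_i,v_i)_{i\le d}$ be orthonormal eigenpairs of $H$, and put $s_i=v_i^\top\Sigma v_i$ and $c_i=v_i^\top Cv_i$. The loss in direction $i$ is $\ell_i=\frac12h_i\langle v_i,\theta-\theta^*\rangle^2$. Define the signal and noise measures

$$
\rho=\sum_i h_is_i\,\delta_{h_i},\qquad \nu=\sum_i h_ic_i\,\delta_{h_i}.
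$$

A method is *linear* if its queries and output are linear combinations of earlier gradients with deterministic scalar coefficients. This includes SGD, heavy ball and Nesterov momentum, with any schedule and any fixed averaging rule. A fixed preconditioner amounts to a change of variables.

Set $y_t=H\theta^*-\xi_t$, so that $g_t=Hx_t-y_t$. By induction, for a linear method $g_t$ is a combination of the vectors $H^ky_s$ with $s+k\le t$. Hence

$$
\hat\theta=\sum_{t=1}^Tq_t(H)y_t,\qquad \deg q_t\le T-t. \tag{2}
$$

Since $\theta^*,\xi_1,\dots,\xi_T$ are independent and the noise is centered, an output of the form (2) has risk

$$
\varphi(q)=\frac12\int\Big(1-h\sum_tq_t\Big)^2d\rho+\frac1{2B}\sum_t\int q_t^2\,d\nu . \tag{3}
$$

This does not require $H$, $C$ and $\Sigma$ to commute.

We call an instance *nondegenerate* if $\nu$ has at least $T$ atoms or every eigenvalue of $H$ is an atom of $\nu$. This holds whenever $C\succ0$. Let $K$ be the smaller of $T$ and the number of atoms of $\nu$. Let $\pi_0,\dots,\pi_{K-1}$ be the orthonormal polynomials of $\nu$, with positive leading coefficients. They satisfy

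$$
h\pi_k=b_k\pi_{k-1}+a_k\pi_k+b_{k+1}\pi_{k+1}\qquad(0\le k\le K-2), \tag{4}
$$

where $\pi_{-1}=0$, $a_k=\int h\pi_k^2\,d\nu$ and $b_1,\dots,b_{K-1}>0$ (Szegő, 1975). We set $b_0=1/\pi_0=\nu(\mathbb R)^{1/2}$ and $b_K=0$.

### 3.2 Gradient Transport Removes the Steady State Risk

Starting from $\theta_{-1}=\theta_0=0$, consider the updates

$$
\begin{aligned}
x_t&=t\,\theta_{t-1}-(t-1)\,\theta_{t-2},\\
\bar g_t&=(1-1/t)\,\bar g_{t-1}+g_t/t,\\
\theta_t&=\theta_{t-1}+\beta_t(\theta_{t-1}-\theta_{t-2})-\alpha_t(\bar g_t+\lambda_t\theta_{t-1}),
\end{aligned} \tag{5}
$$

with output $\theta_T$. We call this *transported momentum*. It is the method of Arnold et al. (2019) with time-varying parameters and a weight decay $\lambda_t$ toward the initial point. The queries telescope, so with bars denoting running means,

$$
\bar g_t=H\theta_{t-1}-\bar y_t=\nabla\mathcal L(\theta_{t-1})+\bar\xi_t. \tag{6}
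$$

Constant parameters allow a direct comparison with (1). The proof is in Appendix A.

**Proposition 1.** *If $\alpha_t=\alpha$, $\beta_t=\beta$ and $\lambda_t=0$, then (5) satisfies*

$$
\mathbb E\,\ell_i(t)=p_t^2\,\mathbb E\,\ell_i(0)+\frac{c_i}{2Bh_i}\bigg[\frac{(1-p_t)^2}{t}+\sum_{j=1}^{t-1}\frac{(p_{t-j}-p_t)^2}{j(j+1)}\bigg],
$$

*where $p_j=p_j(h_i)$. For fixed $0\le\beta<1$ and $0<\alpha h_i<2(1+\beta)$, the bracket equals $1/t+O(1/t^2)$.*

The first term is the same as in (1). The steady state risk is replaced, to leading order, by $c_i/(2Bth_i)$, which is the risk of the empirical minimizer on all $Bt$ examples.

### 3.3 Transported Momentum Reaches the Optimal Risk

We now optimize over all linear methods. For $u\in\mathbb R^K$ define

$$
\Phi(u)=\frac12\int\Big(1-h\sum_{k<K}u_k\pi_k\Big)^2d\rho+\frac1{2B}\sum_{k<K}\frac{u_k^2}{T-k},
\qquad R^\star(T,B)=\min_u\Phi(u). \tag{7}
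$$

This is a strictly convex quadratic in at most $T$ variables. Let $u^\star$ be its minimizer. Our main result is proved in Appendix B.

**Theorem 1.** *Fix $T\ge1$, $B>0$ and a nondegenerate instance.*

**(a)** *The minimum of $\varphi(q)$ over all polynomials with $\deg q_t\le T-t$ is $R^\star(T,B)$. In particular, no linear method has smaller risk.*

**(b)** *Let $u\in\mathbb R^K$ have nonzero entries, and set $u_{-1}=-1$, $u_K=0$. Take $\alpha_t=\beta_t=0$ for $t\le T-K$. For $t=T-k$ with $0\le k<K$, take*

$$
\alpha_t=-\frac{u_k}{b_ku_{k-1}},\qquad
\beta_t=\frac{b_{k+1}u_{k+1}}{b_ku_{k-1}},\qquad
\lambda_t=-\frac{b_ku_{k-1}+a_ku_k+b_{k+1}u_{k+1}}{u_k}. \tag{8}
$$

*Then transported momentum has risk $\Phi(u)$. Its infimal risk is therefore $R^\star(T,B)$, and this is attained if $u^\star$ has no zero entry.*

**(c)** *In the standard NQM it is always attained. With $k=T-t$ and $\alpha_{T-K}=0$, the optimal schedule for $t>T-K$ is*

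$$
\lambda_t=\frac1{Bt},\qquad
\alpha_t=\frac1{a_k+\lambda_t-b_{k+1}^2\alpha_{t-1}}>0,\qquad
\beta_t=b_{k+1}^2\alpha_t\alpha_{t-1}, \tag{9}
$$

*and its risk is*

$$
R^\star(T,B)=\tfrac12\big(\operatorname{tr}H-\alpha_T\operatorname{tr}H^2\big). \tag{10}
$$

The weights $1/(T-k)$ in (7) describe how steps and examples compete. Applying a polynomial of degree $k$ to a batch takes $k$ further steps, so only the first $T-k$ batches can contribute to that degree. The optimal method uses all of them equally, at every degree simultaneously.

The schedule (9) reads the recurrence coefficients backwards, from degree $K-1$ down to degree $0$. Its weight decay is the Bayesian ridge penalty for the $Bt$ examples seen so far.

Momentum SGD, its exponential moving average, and the methods of Dieuleveut et al. (2017), Pan et al. (2024) and Suvorikova et al. (2026) are all linear. On the NQM, $R^\star(T,B)$ is thus at most their true risk, for every tuning and every $T$ and $B$.

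### 3.4 No Gradient Algorithm Does Better in High Dimensions

In low dimensions an adaptive algorithm can learn $H$ and take a Newton step. We show that nonlinearity and adaptivity stop helping once the dimension is large and the eigenvectors are unknown.

The *$m$-fold model* consists of $m$ independent copies of an instance, with $\theta^*\sim\mathcal N(0,\Sigma)$ and Gaussian noise in each copy. The losses are summed, and the whole problem is rotated by an independent Haar-distributed matrix $U\in O(md)$. The algorithm knows $H$, $C$, $\Sigma$ and $m$, but not $U$.

In each of $T$ rounds the algorithm may split its batch among $P$ query points. It receives a gradient at each one, with independent noise of covariance $PC/B$ per copy. Ordinary mini-batching is $P=1$, and $P=B$ allows a separate point for every example. The queries and the output are arbitrary measurable functions of the previous rounds and a random seed, with no bound on their norms.

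**Theorem 2.** *For every nondegenerate instance, every algorithm on the $m$-fold model satisfies*

$$
\frac1m\,\mathbb E\,\mathcal L(\hat\theta)\ \ge\ \Big(1-\frac{5PT^2}{\sqrt m}\Big)R^\star(T,B).
$$

The proof is in Appendix C. A linear method has the same risk per copy for every $m$. By Theorem 1, the optimal risk per copy over all algorithms therefore converges to $R^\star(T,B)$. The relative error bound does not depend on the spectrum.

The theorem covers Adam, although the rotation removes the coordinate structure that Adam exploits in practice. It does not cover methods such as K-FAC that receive separate curvature information.

The schedule of Theorem 1 depends on the instance. When only a class of instances is known, a single schedule is optimal in the worst case (Appendix D).

**Corollary 1.** *Fix $0\le h_-<h_+$ and $\tau,\sigma>0$. Let $\mathcal P$ contain all instances, in all dimensions, with spectrum in $[h_-,h_+]$, $\operatorname{tr}\Sigma\le\tau^2$ and $\operatorname{tr}(H^{-1}C)\le\sigma^2$. Let $\mathcal R$ be the supremum of $R^\star(T,B)$ over its nondegenerate members. Then*

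$$
\inf_{\text{all algorithms}}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal L(\hat\theta)
\;=\;\inf_{\text{schedules in (5)}}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal L(\theta_T)\;=\;\mathcal R .
$$

## 4 Optimal Batch Size Scaling

Throughout this section we work in the standard NQM, where $d\nu=h\,d\rho$.

### 4.1 Steps to Target

The optimal risk has two natural benchmarks, the noiseless optimum and the Bayes risk from $N$ examples:

$$
R_{\rm det}(T)=\min_{\deg p\le T,\ p(0)=1}\frac12\int p^2d\rho,\qquad
R_{\rm stat}(N)=\frac12\sum_i\frac{h_i}{1+Nh_i}.
$$

For a target $0<\varepsilon<\frac12\operatorname{tr}H$, let $S^\star(B,\varepsilon)$ and $S_{\rm det}(\varepsilon)$ be the least numbers of steps at which $R^\star$ and $R_{\rm det}$ are at most $\varepsilon$. Let $N_{\rm stat}(\varepsilon)$ be the real solution of $R_{\rm stat}(N)=\varepsilon$.

**Corollary 2.** *For $1\le k\le T$,*

$$
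\max\{R_{\rm det}(T),\,R_{\rm stat}(BT)\}\le R^\star(T,B)\le R_{\rm det}(k)+R_{\rm stat}\big(B(T-k+1)\big).
$$

*Hence, if $\varepsilon=\varepsilon_1+\varepsilon_2$ with $\varepsilon_1,\varepsilon_2>0$,*

$$
\max\Big\{S_{\rm det}(\varepsilon),\frac{N_{\rm stat}(\varepsilon)}B\Big\}\le S^\star(B,\varepsilon)\le S_{\rm det}(\varepsilon_1)+\frac{N_{\rm stat}(\varepsilon_2)}B .
$$

The proof is in Appendix E. The upper bound has the form $S=S_{\rm det}+N_{\rm stat}/B$ proposed by McCandlish et al. (2018). The exact formula lets us see how the true curve differs from it.

### 4.2 A Power-Law Spectrum Has a Closed-Form Scaling Curve

Consider instances with spectra in $(0,1]$ such that $\rho/\operatorname{tr}H$ converges weakly to the Marchenko–Pastur law $\frac2\pi\sqrt{(1-h)/h}\,dh$. For example, define $h_i$ for $i\le n^2$ by $n\int_{h_i}^1h^{-3/2}(1-h)^{1/2}dh=i$ and let $n\to\infty$. These eigenvalues have an $i^{-2}$ tail.

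Write $L_T^{(a)}$ for the Laguerre polynomials and $I_a$ for the modified Bessel functions. The next result is also proved in Appendix E.

**Theorem 3.** *Along any such sequence, for every $T$ and $B$,*

$$
\frac{R^\star(T,B)}{\frac12\operatorname{tr}H}\ \longrightarrow\ \varepsilon(T,B)=\frac{L_T^{(0)}(-4/B)}{L_T^{(1)}(-4/B)} .
$$

*Let $S_{\rm det}$ and $N_{\rm stat}$ refer to the relative target $\varepsilon(T,B)$ in this limiting model. If $T,B\to\infty$ with $4\sqrt{T/B}\to z\in(0,\infty)$, then*

$$
\frac{T}{S_{\rm det}}\to\frac{z\,I_0(z)}{2I_1(z)},\qquad
\frac{BT}{N_{\rm stat}}\to\Big(\frac{I_0(z)}{I_1(z)}\Big)^2 .
$$

As $z$ varies, these two ratios trace the optimal tradeoff between steps and examples. At the batch size $B=N_{\rm stat}/S_{\rm det}$ both are about $1.67$, where the additive rule gives $2$.

### 4.3 The Critical Batch Size Exceeds That of Momentum SGD

Finally, we return to the spectrum chosen by Zhang et al. The proof is in Appendix F.

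**Theorem 4.** *Let $h_i=1/i$ for $i\le d$, and let $0<\varepsilon<1/16$. For all $d\ge d_0(\varepsilon)$ and all $B\ge1$,*

$$
S^\star(B,\varepsilon)=\Theta\Big(d^{1/3}\log^{2/3}(1/\varepsilon)+\frac d{B\varepsilon}\Big),
$$

*with absolute constants. In contrast, consider momentum SGD, $m_t=\beta_tm_{t-1}+g_t$ and $\theta_t=\theta_{t-1}-\alpha_tm_t$, with $m_0=0$ and $x_t=\theta_{t-1}$. For any schedule with $0\le\alpha_t\le4$ and $0\le\beta_t\le1$, and any fixed convex average of the iterates, it needs more than $\sqrt{d/8}-1$ steps at every batch size.*

These schedules include every stable constant tuning in (1). Such methods can reach the target with $O(d/\varepsilon)$ examples only if $B=O(d^{1/2}/\varepsilon)$. The schedule (9) does so up to $B$ of order $d^{2/3}/(\varepsilon\log^{2/3}(1/\varepsilon))$.

The exponent $1/3$ comes from cancelling the largest eigenvalues one at a time, an effect well known for conjugate gradients (Axelsson and Lindskog, 1986; Velikanov and Yarotsky, 2024). The theorem shows that this gain survives gradient noise at the optimal order of sample size.

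## 5 Conclusion

We replaced the risk bound for momentum SGD on the NQM by the exact optimal risk at every number of steps and batch size. A momentum method reaches this risk, and in high dimensions no gradient algorithm improves on it. The formula gives a benchmark against which any optimizer's scaling curve can be measured.

Our results assume additive noise and exact arithmetic. The instance-optimal schedule uses the spectrum and the horizon, and the cancellations behind Theorem 4 may be sensitive to errors in the spectrum. We have not tested the schedule on neural networks.

## A Proof of Proposition 1

We work in one eigendirection and drop its index. By (6), the error $e_t=\theta_t-\theta^*$ satisfies

$$
e_t=(1+\beta-\alpha h)e_{t-1}-\beta e_{t-2}-\alpha\bar\xi_t,\qquad e_{-1}=e_0 .
$$

Suppose the system starts at zero and the input $\bar\xi$ is replaced by the constant $1$. Then $e+1/h$ solves the homogeneous recurrence, so the response after $k$ steps is $-(1-p_k)/h$.

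Put $\delta_j=\bar\xi_j-\bar\xi_{j+1}$, so that $\bar\xi_s=\bar\xi_t+\sum_{j=s}^{t-1}\delta_j$ for $s\le t$. The input $\bar\xi_t$ acts during all $t$ steps, and $\delta_j$ acts during all but the last $t-j$. By linearity,

$$
e_t=p_te_0-\frac{1-p_t}h\,\bar\xi_t-\sum_{j=1}^{t-1}\frac{p_{t-j}-p_t}h\,\delta_j .
$$

We have $\operatorname{Cov}(\bar\xi_j,\bar\xi_k)=c/(B\max\{j,k\})$. It follows that $\bar\xi_t,\delta_1,\dots,\delta_{t-1}$ are uncorrelated and $\operatorname{Var}\delta_j=c/(Bj(j+1))$. Computing $\frac h2\mathbb Ee_t^2$ gives the identity.

Under the stability condition, $p_k$ decays geometrically. The terms with $j<t/2$ are then exponentially small. The remaining terms sum to at most $4t^{-2}\sum_{k\le t}(p_k-p_t)^2=O(t^{-2})$. ∎

## B Proof of Theorem 1

**Part (a).** On the spectrum of $H$ we can write

$$
q_t=\sum_{k\le\min\{T-t,\,K-1\}}q_{tk}\pi_k .
$$

If $K=T$, this is an identity of polynomials. If $K<T$, then $H$ has exactly $K$ distinct eigenvalues, and we first reduce $q_t$ modulo its minimal polynomial.

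Let $u_k=\sum_{t=1}^{T-k}q_{tk}$. Orthonormality gives $\int q_t^2d\nu=\sum_kq_{tk}^2$. Substituting into (3) yields

$$
\varphi(q)=\Phi(u)+\frac1{2B}\sum_{k<K}\sum_{t=1}^{T-k}\Big(q_{tk}-\frac{u_k}{T-k}\Big)^2. \tag{11}
$$

Thus $\varphi(q)\ge R^\star$, with equality exactly when $q_{tk}=u_k^\star/(T-k)$ for all $k<K$ and $t\le T-k$.

**Part (b).** Let $t=T-k$ with $0\le k<K$. The schedule (8) satisfies $1+\beta_t-\alpha_t\lambda_t=\alpha_ta_k$. By (6), the update becomes

$$
\theta_t=\alpha_t\big[(a_k-H)\theta_{t-1}+\bar y_t\big]-\beta_t\theta_{t-2}.
$$

Define $W_k=-u_k\theta_{T-k-1}$ for $-1\le k\le K$. Then $W_{-1}=\theta_T$ and $W_K=0$. Also $W_{K-1}=0$, because $\theta_{T-K}=0$. Multiplying the update by $-b_ku_{k-1}$ and rearranging gives

$$
u_k\bar y_{T-k}=b_kW_{k-1}+(a_k-H)W_k+b_{k+1}W_{k+1}.
$$

Apply $\pi_k(H)$ and sum over $0\le k<K$. For $0\le j\le K-2$, the coefficient of $W_j$ is

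$$
b_{j+1}\pi_{j+1}(H)+(a_j-H)\pi_j(H)+b_j\pi_{j-1}(H),
$$

which vanishes by (4). The coefficient of $W_{-1}$ is $b_0\pi_0=1$. Therefore

$$
\theta_T=\sum_{k<K}u_k\,\pi_k(H)\,\bar y_{T-k}. \tag{12}
$$

This is (2) with $q_{tk}=u_k/(T-k)$, so its risk is $\Phi(u)$ by (11). Vectors with nonzero entries are dense, so the infimum is $R^\star$.

The derivation of (12) used only the polynomial identities (4). It therefore remains valid when the same schedule is run on any other instance.

**Part (c).** Here $d\nu=h\,d\rho$ and $b_0^2=\operatorname{tr}H^2$. Hence $\int h\pi_k\,d\rho$ equals $b_0$ for $k=0$ and vanishes otherwise. Also $\int h^2\pi_j\pi_k\,d\rho=J_{jk}$, where $J$ is the positive definite tridiagonal matrix with diagonal $a_0,\dots,a_{K-1}$ and off-diagonal $b_1,\dots,b_{K-1}$. With $\Lambda$ the diagonal matrix with entries $\Lambda_k=1/(B(T-k))$,

$$
2\Phi(u)=\operatorname{tr}H-2b_0u_0+u^\top(J+\Lambda)u .
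$$

With $u_{-1}=-1$ and $u_K=0$, the optimality conditions read

$$
b_ku_{k-1}+(a_k+\Lambda_k)u_k+b_{k+1}u_{k+1}=0\qquad(0\le k<K). \tag{13}
$$

Let $D_k>0$ be the principal minor of $J+\Lambda$ on the indices $k,\dots,K-1$, with $D_K=1$ and $D_{K+1}=0$. Expansion along the first row gives

$$
D_k=(a_k+\Lambda_k)D_{k+1}-b_{k+1}^2D_{k+2}.
$$

So (13) is solved by $u_k^\star=(-1)^kb_0\cdots b_kD_{k+1}/D_0$, which is never zero.

Substituting into (8) gives $\lambda_t=\Lambda_k=1/(Bt)$, $\alpha_t=D_{k+1}/D_k$ and $\beta_t=b_{k+1}^2D_{k+2}/D_k$. The recurrence for $D_k$ turns these into (9). Finally, $2R^\star=\operatorname{tr}H-b_0u_0^\star$ and $u_0^\star=b_0\alpha_T$, which is (10). ∎

## C Proof of Theorem 2

We may fix the random seed. Let $r=P(T+1)$. If $m\le r$ the claimed bound is nonpositive, so assume $m>r$.

Let $\mathbf H$ be the Hessian of the $m$-fold model. The answer to query $j$ of round $t$ is $\mathbf Hx_{t,j}-y_{t,j}$, where $y_{t,j}=\mathbf H\theta^*-\xi_{t,j}$. Write $\omega=(\mathbf H,\theta^*,(y_{t,j}))$. Its law is invariant under the action

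$$
O\omega=(O\mathbf HO^\top,\,O\theta^*,\,(Oy_{t,j})),\qquad O\in O(md).
$$

For a subspace $V$, let $G_V$ be the group of orthogonal maps that fix $V$ pointwise.

**Lemma 1.** *Suppose the law of $\omega$ is $G_V$-invariant. Let $f$ be a measurable vector-valued map with $f(O\omega)=Of(\omega)$ for $O\in G_V$. Then, for almost every $w$, the conditional law of $\omega$ given $f(\omega)=w$ is $G_{V+\operatorname{span}(w)}$-invariant.*

*Proof.* Let $\kappa_w$ be a regular conditional law. For $O\in G_V$, the pair $(O^{-1}f(\omega),O^{-1}\omega)$ has the same law as $(f(\omega),\omega)$. So the pushforward $O^{-1}\kappa_{Ow}$ is another version of $\kappa_w$. By Fubini's theorem, so is the Haar average $\bar\kappa_w=\int_{G_V}O^{-1}\kappa_{Ow}\,dO$. Invariance of Haar measure gives $O'\bar\kappa_w=\bar\kappa_{O'w}$ for every $O'\in G_V$. Now take $O'$ with $O'w=w$. ∎

**Step 1: a stronger oracle.** Set $V_0=\{0\}$. In round $t\le T$, choose a subspace $V_t'\supseteq V_{t-1}$ of dimension $\min\{md,\dim V_{t-1}+P\}$ that contains the queries. Pad with standard basis vectors in a fixed order if necessary. Reveal the action of $\mathbf H$ on $V'_t$ and the vectors $y_{t,1},\dots,y_{t,P}$, and put

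$$
V_t=V_t'+\mathbf HV_t'+\operatorname{span}\{y_{t,1},\dots,y_{t,P}\}. \tag{14}
$$

Let $\mathcal F_t$ be the information revealed through round $t$. It determines all answers of the original oracle so far, so $V'_{t+1}$ is $\mathcal F_t$-measurable. Choose $V'_{T+1}$ in the same way, containing $\hat\theta$. Define the *score* as $\min_{v\in V'_{T+1}}\mathcal L(v)$. It is at most $\mathcal L(\hat\theta)$.

Given $\mathcal F_t$, the law of $\omega$ is almost surely $G_{V_t}$-invariant. To see this, argue by induction. Passing from $V_{t-1}$ to $V_t'$ only shrinks the group. Then reveal the new vectors one at a time, adding each to the subspace and applying Lemma 1. Each is either some $y_{t,j}$, or $\mathbf Hv$ with $v$ in the current subspace, so it is equivariant as the lemma requires.

**Step 2: new directions may be taken at random.** Let $\zeta_{t,j}$, for $t\le T+1$ and $j\le P$, be standard Gaussian vectors independent of each other and of $\omega$. Call round $t$ *random* if it uses $V'_t=V_{t-1}+\operatorname{span}\{\zeta_{t,1},\dots,\zeta_{t,P}\}$.

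Let $\Psi_t(V',\omega)$ be the score, averaged over the $\zeta$'s, when $V'_t=V'$ and all later rounds are random. Let $\Psi_0(\omega)$ be the same average when every round is random. By (14), $\Psi_t(OV',O\omega)=\Psi_t(V',\omega)$.

Condition on $\mathcal F_{t-1}$, and draw $O$ from Haar measure on $G_{V_{t-1}}$, conditionally independently of $\omega$. Step 1 gives

$$
\mathbb E[\Psi_t(V_t',\omega)\mid\mathcal F_{t-1}]
=\mathbb E[\Psi_t(V_t',O\omega)\mid\mathcal F_{t-1}]
=\mathbb E[\Psi_t(O^{-1}V_t',\omega)\mid\mathcal F_{t-1}].
$$

The subspace $O^{-1}V_t'$ is uniform among subspaces of its dimension that contain $V_{t-1}$. A random round produces the same distribution. Hence $\mathbb E\Psi_t(V_t',\omega)=\mathbb E\Psi_{t-1}(V'_{t-1},\omega)$, where the right side means $\mathbb E\Psi_0$ if $t=1$. Iterating from $t=T+1$ gives

$$
\mathbb E\,\mathcal L(\hat\theta)\ge\mathbb E\,\Psi_0 .
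$$

**Step 3: the score when all rounds are random.** Undo the rotation $U$. The rotated $\zeta$'s are still standard Gaussian and independent of the $m$ copies. Write vectors as $d\times m$ matrices, with one row per eigenvector of $H$ and one column per copy.

Let $S_i\subseteq\mathbb R^m$ be the span of the $i$th rows of the $r$ matrices $\zeta_{t,j}$. Let $\Pi_i$ be the projection onto $S_i^\perp$, which almost surely has rank $m'=m-r$. Let $Z$ be the space of matrices whose $i$th row lies in $S_i$ for every $i$. It is invariant under $H$ and contains every $\zeta_{t,j}$. Induction in (14) gives

$$
V_t\subseteq Z+\operatorname{span}\{H^ky_{s,j}:s+k\le t\}.
$$

The space on the right for $t=T$ also contains $V'_{T+1}$.

For a coefficient vector $w$ with $n=1+PT(T+1)/2$ entries, define

$$
e(w)=w_0\theta^*-\sum_{t+k\le T}\sum_{j\le P}w_{tjk}H^ky_{t,j},\qquad
F(w)=\frac12\sum_ih_i\|\Pi_ie_i(w)\|^2,
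$$

where $e_i(w)$ is the $i$th row. Minimizing over $Z$ first shows that the score is at least $\min_{w_0=1}F(w)$.

The columns of $e(w)$ are i.i.d. centered Gaussians. Let $f_i(w)=\frac12h_i\mathbb E\,e_{i1}(w)^2$ and $f=\sum_if_i$. Suppose $w_0=1$, and put $q_{t,j}=\sum_kw_{tjk}h^k$ and $q_t=\sum_jq_{t,j}$. By Cauchy–Schwarz and Theorem 1(a),

$$
f(w)=\frac12\int\Big(1-h\sum_tq_t\Big)^2d\rho+\frac P{2B}\sum_{t,j}\int q_{t,j}^2\,d\nu\ \ge\ \varphi(q)\ \ge\ R^\star . \tag{15}
$$

**Step 4: uniform concentration.** For fixed $w$, the $i$th summand of $F(w)$ has the law of $f_i(w)\chi^2_{m'}$. By the triangle inequality in $L^2$, the quadratic form $\Delta=F/m'-f$ satisfies

$$
\|\Delta(w)\|_{L^2}\le\sqrt{2/m'}\,f(w).
$$

If $f(w)=0$ then $e(w)=0$ almost surely. So $F$ and $\Delta$ are almost surely well defined modulo $\ker f$.

Take an $f$-orthonormal basis $(w^{a})$ of this quotient, which has at most $n$ elements. The matrix of $\Delta$ has entries $\frac14[\Delta(w^a+w^b)-\Delta(w^a-w^b)]$, each of $L^2$ norm at most $\sqrt{2/m'}$. Its Frobenius norm therefore satisfies $\mathbb E\|\Delta\|_{\rm F}\le n\sqrt{2/m'}$.

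Simultaneously for all $w$, we have $F(w)\ge m'(1-\|\Delta\|_{\rm F})_+f(w)$. Together with (15), this gives

$$
\mathbb E\,\mathcal L(\hat\theta)\ge\big(m-r-n\sqrt{2m}\big)R^\star .
$$

Both $r$ and $n$ are at most $2PT^2$, and $2+2\sqrt2<5$. ∎

## D Proof of Corollary 1

**Lower bound.** Take a nondegenerate $(H,C,\Sigma)\in\mathcal P$. By (3) and Theorem 1(a), the instance $(H,C/m,\Sigma/m)$ has optimal risk $R^\star/m$. For every $U$, its $m$-fold model belongs to $\mathcal P$. By Theorem 2, every algorithm has worst-case risk at least $(1-5PT^2/\sqrt m)R^\star$. Let $m\to\infty$ and take the supremum over instances.

**Upper bound.** The risk (3) is a function $\varphi(q,M)$ that is convex in $q$ and linear in the moment vector $M=(\int h^jd\rho,\int h^jd\nu)_{0\le j\le2T}$. The set $\mathcal M$ of moment vectors of $\mathcal P$ is the product of the convex hulls of

$$
\{0\}\cup\{\tau^2(h^{j+1})_j:h\in[h_-,h_+]\}\quad\text{and}\quad\{0\}\cup\{\sigma^2(h^{j+2})_j:h\in[h_-,h_+]\}.
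$$

Indeed, the constraints read $\sum s_i\le\tau^2$ and $\sum c_i/h_i\le\sigma^2$, and diagonal instances realize every such combination. Thus $\mathcal M$ is compact and convex.

Fix $\eta>0$, and fix $M_0\in\mathcal M$ from an instance with $\Sigma=0$ whose noise measure has at least $T$ atoms. Then $\varphi(q,M_0)$ is a positive definite quadratic form in $q$. Since $\varphi\ge0$ and $\varphi(0,\cdot)$ is bounded on $\mathcal M$, the minimizers of $\varphi(\cdot,M+\eta M_0)$ lie in one ball for all $M\in\mathcal M$.

A continuous convex–concave function on a product of compact convex sets has a saddle point (Sion, 1958). Let $(q^\circ,M^\circ)$ be a saddle point of $\varphi(q,M+\eta M_0)$ on this ball times $\mathcal M$.

By taking a direct sum, $(M^\circ+\eta M_0)/(1+\eta)$ is the moment vector of an instance in $\mathcal P$ with $K=T$. The family $q^\circ$ minimizes the risk of this instance. Therefore

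$$
\sup_{M\in\mathcal M}\varphi(q^\circ,M)\le\varphi(q^\circ,M^\circ+\eta M_0)\le(1+\eta)\mathcal R .
$$

By (11) and (12), $q^\circ$ is a limit of polynomial families produced by schedules (8). Since $\mathcal M$ is compact, $\sup_M\varphi(q,M)$ is continuous in $q$. Letting $\eta\to0$ finishes the proof. ∎

## E Proofs of Corollary 2 and Theorem 3

**Proof of Corollary 2.** For $Q=\sum_ju_j\pi_j$ we have $\sum_ju_j^2=\int hQ^2d\rho$. For every $\lambda>0$,

$$
(1-hQ)^2+\lambda hQ^2=\frac\lambda{h+\lambda}+\frac h{h+\lambda}\big(1-(h+\lambda)Q\big)^2 . \tag{16}
$$

Half the $\rho$-integral of the first term on the right is $R_{\rm stat}(1/\lambda)$.

Dropping the second term of (7) gives $R^\star\ge R_{\rm det}(T)$. Replacing each $T-j$ by $T$ and applying (16) gives $R^\star\ge R_{\rm stat}(BT)$.

For the upper bound, choose a minimizer $p$ for $R_{\rm det}(k)$ whose roots are all positive. If $H$ has at most $k$ distinct eigenvalues, take its minimal polynomial, normalized at $0$. Otherwise, the optimality conditions make $p$ the orthogonal polynomial of degree $k$ for $\nu$, whose roots lie in the convex hull of the spectrum. In both cases $\deg p\le\min\{k,K\}$ and $p(-\lambda)\ge1$.

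Let $\lambda=1/(B(T-k+1))$ and

$$
Q(h)=\frac{1-p(h)/p(-\lambda)}{h+\lambda}.
$$

This is a polynomial of degree less than $\min\{k,K\}$, so every weight $1/(B(T-j))$ that it incurs in (7) is at most $\lambda$. By (16), $R^\star\le R_{\rm stat}(1/\lambda)+\frac12\int p^2d\rho$, as claimed.

For the upper bound on steps, take $k=S_{\rm det}(\varepsilon_1)$ and $T=k-1+\lceil N_{\rm stat}(\varepsilon_2)/B\rceil$. ∎

**Proof of Theorem 3.** The normalized noise measure converges to the semicircle law on $[0,1]$. Its orthonormal polynomials are shifted Chebyshev polynomials of the second kind. Each recurrence coefficient depends continuously on finitely many moments. Hence $K=T$ eventually, $a_k\to1/2$, and $b_k\to1/4$ for $1\le k<T$. Also $\operatorname{tr}H^2/\operatorname{tr}H\to1/4$.

In the limit, (9) becomes $1/\alpha_t=1/2+1/(Bt)-\alpha_{t-1}/16$ with $\alpha_0=0$. Its solution is $\alpha_t=4Y_{t-1}/Y_t$, where

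$$
Y_t=\Big(2+\frac4{Bt}\Big)Y_{t-1}-Y_{t-2},\qquad Y_{-1}=0,\quad Y_0=1 .
$$

This is the Laguerre recurrence $tL_t^{(1)}(x)=(2t-x)L_{t-1}^{(1)}(x)-tL_{t-2}^{(1)}(x)$ at $x=-4/B$. By (10), the relative risk tends to $1-Y_{T-1}/Y_T$. The identity $L_T^{(1)}-L_{T-1}^{(1)}=L_T^{(0)}$ gives the first claim.

If $4T/B\to z^2/4$, dominated convergence gives, for $a\in\{0,1\}$,

$$
T^{-a}L_T^{(a)}(-4/B)=T^{-a}\sum_{j}\binom{T+a}{j+a}\frac{(4/B)^j}{j!}
\longrightarrow\sum_j\frac{(z^2/4)^j}{j!\,(j+a)!}=\Big(\frac2z\Big)^aI_a(z).
$$

Thus $T\varepsilon(T,B)\to zI_0(z)/(2I_1(z))$.

The same computation with $\Lambda=0$ gives $Y_t=t+1$, so the relative noiseless risk is $1/(T+1)$ and $S_{\rm det}\sim1/\varepsilon$. With $\lambda=1/N$, the relative Bayes risk is

$$
\frac2\pi\int_0^1\frac\lambda{h+\lambda}\sqrt{\frac{1-h}h}\,dh=2\big(\sqrt{\lambda(1+\lambda)}-\lambda\big),
$$

so $N_{\rm stat}\sim4/\varepsilon^2$. Both limits follow. ∎

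## F Proof of Theorem 4

Here $R_{\rm stat}(N)=\frac12\sum_i1/(i+N)$ lies between $d/(2(d+N))$ and $d/(2N)$. Hence $d/(4\varepsilon)\le N_{\rm stat}(\varepsilon)\le d/(2\varepsilon)$. By Corollary 2 with $\varepsilon_1=\varepsilon_2=\varepsilon/2$, the first claim reduces to

$$
S_{\rm det}(\varepsilon)=\Theta\big(d^{1/3}\log^{2/3}(1/\varepsilon)\big).
$$

Write $R(p)=\frac12\sum_{i\le d}p(1/i)^2/i$.

**Upper bound on $S_{\rm det}$.** Put $l=\lceil\frac12\log(1/\varepsilon)\rceil$, $k=\lceil d^{1/3}l^{2/3}\rceil$ and $n=\lceil\sqrt{ed/k}\,\rceil$. Let $F$ be the polynomial of degree $n-1$ defined by

$$
F(\sin^2\phi)=\frac{\sin^2(n\phi)}{n^2\sin^2\phi}.
$$

Then $F(0)=1$ and $0\le F(x)\le1/(n^2x)$ on $(0,1]$. Take

$$
p(h)=F(kh)^l\prod_{j=1}^k(1-jh).
$$

We have $p(1/i)=0$ for $i\le k$, and $|p(1/i)|\le(i/(ed))^l$ for $k<i\le d$. Therefore $R(p)\le e^{-2l}\le\varepsilon$. The degree of $p$ is at most $k+l\sqrt{ed/k}\le4d^{1/3}l^{2/3}$.

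**Lower bound on $S_{\rm det}$.** Fix $A>0$ and let $T=\lfloor(A^2d)^{1/3}/6\rfloor$. Take $d$ large enough that $A\le T$ and $A^4\le T^3$. We show that every $p$ with $\deg p\le T$ and $p(0)=1$ satisfies

$$
1\le e^{\pi A}\,(3.2+136A^2)\sqrt{R(p)} . \tag{17}
$$

With $A=1/100$, this gives $R(p)>1/16$. With $A=\frac1{12}\log(1/\varepsilon)$, it gives $R(p)>\varepsilon$ for all $\varepsilon$ below an absolute constant. Together these choices prove the lower bound for every $\varepsilon<1/16$.

To prove (17), we interpolate $p$ at randomly chosen eigenvalues. Let $X$ be uniform on $[d/2,d]$. For $0\le j\le T$, set

$$
w_j=A^2+j^2,\qquad x_j=\frac{XA^2}{w_j},\qquad i_j=\lceil x_j\rceil\le d,\qquad \gamma=\frac{T^3}{XA^2}<\frac1{100}.
$$

We have $w_j\le2T^2$ and $w_j^2\le4(j+1)T^3$. Hence $T/x_j\le2\gamma$, and for $l\ne j$,

$$
\frac1{|x_j-x_l|}=\frac{w_jw_l}{XA^2|l^2-j^2|}\le\frac{2\gamma}T+\frac{4\gamma(j+1)}{|l^2-j^2|},
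$$

where we used $w_l\le w_j+|l^2-j^2|$.

The ratio $(j+1)/|l^2-j^2|$ is at most both $2/|l-j|$ and $(j+1)/(l-j)^2$. Using the first bound for $|l-j|\le j+1$ and the second otherwise, its sum over $l\ne j$ is at most $5+4\log(j+1)$. Therefore

$$
\frac1{|x_j-x_l|}\le10\gamma,\qquad \sum_{l\ne j}\frac1{|x_j-x_l|}\le\gamma\big(22+16\log(j+1)\big).
$$

In particular, the $i_j$ are distinct. Lagrange interpolation at the points $1/i_j$ gives

$$
1=p(0)=\sum_{j=0}^Tp(1/i_j)\prod_{l\ne j}\frac{i_j}{i_j-i_l}. \tag{18}
$$

We have $i_j\le x_je^{1/x_j}$ and $|i_j-i_l|\ge|x_j-x_l|e^{-2/|x_j-x_l|}$. So the $j$th product in (18) has absolute value at most

$$
e^{46\gamma}(j+1)^{32\gamma}\,\Omega_j\le1.6\,(j+1)^{1/3}\,\Omega_j,
\qquad \Omega_j=\prod_{l\ne j}\frac{A^2+l^2}{|l^2-j^2|}.
$$

Next, $\prod_{l\ge1}(1+A^2/l^2)=\sinh(\pi A)/(\pi A)\le e^{\pi A}$, and for $j\ge1$,

$$
\prod_{1\le l\le T,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2\,(T!)^2}{(T-j)!\,(T+j)!}\le2 .
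$$

It follows that $\Omega_0\le e^{\pi A}$ and $\Omega_j\le2A^2e^{\pi A}/j^2\le8A^2e^{\pi A}/(j+1)^2$ for $j\ge1$.

Each $x_j$ is uniform on an interval $[s/2,s]$ with $s\ge1$, so $\Pr(i_j=i)\le4/i$. For $j=0$ we have the better bound $\Pr(i_0=i)\le2/d\le2/i$. By Cauchy–Schwarz,

$$
\mathbb E|p(1/i_0)|\le2\sqrt{R(p)},\qquad \mathbb E|p(1/i_j)|\le\sqrt{8R(p)} .
$$

Taking absolute values and expectations in (18), and using $\sum_j(j+1)^{-5/3}\le3$, proves (17).

**Momentum SGD.** In a direction of curvature $h$, the noiseless relative error satisfies $p_t=p_{t-1}-\alpha_t\mu_t$, where $\mu_t=\beta_t\mu_{t-1}+hp_{t-1}$, $\mu_0=0$ and $p_0=1$. As long as $p_0,\dots,p_{t-1}\in[0,1]$, we have $0\le\mu_s\le sh$ for $s\le t$. Hence

$$
1-2ht(t+1)\le p_t\le1 .
$$

Suppose $T(T+1)\le d/8$. By induction, $p_t(1/i)\ge1/2$ for all $t\le T$ and $i\ge d/2$. The same holds for any convex average of the $p_t$. By (3), the risk is then at least $\frac18\sum_{d/2\le i\le d}1/i\ge1/16>\varepsilon$. Reaching the target therefore requires $T>\sqrt{d/8}-1$. ∎
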